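\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathcal B}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{How far from optimal are attacks on mixtures? Exact thresholds for Gaussian linear classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How far from optimal are attacks on mixtures?}
\institute{}
\maketitle

\begin{abstract}
The robustness of a finite mixture of classifiers is measured with attacks whose distance to the optimal attack is unknown. We compute this distance for uniform mixtures of independent Gaussian linear classifiers, binary or multiclass, in a high-dimensional regime with a large normalized margin. Under the $\ell_2$ threat model we give explicit formulas for three quantities: the optimal error, the error of the Lattice Climber Attack (with an exact solver and fixed target classes), and the best error reachable with at most $cd$ gradient evaluations, where $d$ is the dimension and $c$ a small constant. The last value can be approached with a constant number of evaluations, and it also bounds Lipschitz attacks that read all the weights. Its ratio to the optimum can be arbitrarily small. In particular, under both $\ell_2$ and $\ell_\infty$, there are random mixtures with many classes whose true robust accuracy tends to zero, while any attack with $cd$ gradient evaluations reports, with high probability, an accuracy above $99\%$.
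\end{abstract}

\section{Introduction}

A finite mixture of classifiers answers each query with a member drawn at random. Mixtures were proposed as a defense against adversarial examples~\cite{pinot,meunier}, in the hope that no single perturbation misleads many members at once.

As with other randomized defenses~\cite{athalye}, their measured robustness has dropped as attacks have improved. ARC~\cite{dbouk} outperformed the adaptations of projected gradient descent (PGD) used in the first evaluations. The Lattice Climber Attack (LCA) of Gnecco Heredia, Negrevergne and Chevaleyre~\cite{lca} then outperformed ARC. For binary linear classifiers LCA is \emph{maximal}: the set of members that it fools cannot be enlarged. Finding an \emph{optimal} attack is NP-hard~\cite{perdomo,meunier,lca}, so the optimality gap is estimated in~\cite{lca} by comparing LCA with itself over all orderings of five members. Neither worst-case hardness nor such comparisons say how much error the available attacks miss on a typical large mixture, or how much a better attack could recover.

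We answer both questions for a Gaussian, equal-margin version of the random mixtures tested in~\cite[Section 5.1]{lca}, with any number of classes. Independent members are also a natural idealization of what diversity training aims for~\cite{gal}.

The closest earlier results concern other random optimization problems. With two classes, our problem is to maximize the number of satisfied constraints of a spherical perceptron, as studied with the replica method by Gardner and Derrida~\cite{gd}. When the margin and the number of constraints per dimension are fixed, Montanari and Zhou~\cite{mz} describe the values reached by message passing through a stochastic control problem, and Huang, Sellke and Sun~\cite{hss} characterize the performance of Lipschitz algorithms. These results do not cover our regime, in which both parameters diverge and only a vanishing fraction of the constraints matter. Explicit optimal and algorithmic values are known for the largest average submatrix of a Gaussian matrix~\cite{bdn,gl,bgg}, where online algorithms lose the constant factor $4/(3\sqrt2)$. Classifiers that are robust only against bounded attackers have been built from cryptographic primitives~\cite{garg}. Our lower bounds hold for restricted classes of attacks, but they are unconditional and concern ordinary linear models.

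We make three contributions, all in the asymptotic regime~\eqref{eq:regime} below. First, in Section~\ref{sec:limits}, we determine the optimal error under $\ell_2$ and $\ell_\infty$, and the $\ell_2$ error of LCA with an exact solver and fixed target classes. Second, in the same section, we bound the error of every attack that uses at most $cd$ gradient evaluations, for a small constant $c$, and under $\ell_2$ that of every Lipschitz attack. Finally, in Section~\ref{sec:block}, we give attacks that match the $\ell_2$ bounds, and we show that the remaining gap to the optimum is unbounded.

\section{Preliminaries}

\subsubsection{Notations.}
We write $|v|$ for the Euclidean norm, $\|H\|$ and $\|H\|_F$ for the operator and Frobenius norms, and $H_R$ for the rows of $H$ indexed by $R$. The standard normal distribution function is $\Phi$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $d\to\infty$. It holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-cd}$ for some constant $c>0$ and all large $d$. The symbols $o_P$ and $O_P$ refer to bounds in probability.

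\subsubsection{Problem setting.}
We attack a uniform mixture of $m$ linear classifiers with $K\ge2$ classes at the point $0\in\R^d$, whose label is $K$. At an input $\delta$, member $i$ gives the score $\kappa>0$ to the true class and the score $g_{i,j}\cdot\delta$ to class $j<K$. The vectors $g_{i,j}$ are the normals to the boundaries of the true class, and we draw them independently from $\mathcal N(0,I_d)$. They form the $M=m(K-1)$ rows $g_a$ of a matrix $G$. The error of the mixture is $N(\delta)/m$, where
\[
N(\delta)=\#\{i:\ g_{i,j}\cdot\delta\ge\kappa\text{ for some }j<K\}.
\]
In particular the clean error is zero. After rescaling, the $\ell_2$ and $\ell_\infty$ attack sets are
\[
\Ball_2=\{\delta:|\delta|\le1\},\qquad \Ball_\infty=[-d^{-1/2},d^{-1/2}]^d\subset\Ball_2 .
\]

Put $n=d/\kappa^2$. Each boundary is at distance about $n^{-1/2}$ from the origin, so an $\ell_2$ attack could cross about $n$ of them if they were orthogonal. \emph{All our results assume} that, as $d\to\infty$,
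\begin{equation}\label{eq:regime}
\kappa\to\infty,\quad n\to\infty,\quad \frac mn\to\mu\in(0,\infty],\quad
\frac{2}{\kappa^2}\log\frac Mn\to\rho\in(0,1).
\end{equation}
Under a random perturbation of norm one, the $n$-th largest wrong score is about $\sqrt\rho\,\kappa$. Thus $\rho$ measures how close random noise comes to being a competitive attack. The regime contains large binary mixtures, for which $\mu=\infty$. It also contains mixtures with many classes and $\mu<\infty$, for which the errors below are of constant order.

\subsubsection{Classes of attacks.}
An attack is a measurable, possibly randomized, algorithm that outputs a point of $\Ball_p$. It may know $d,m,K$ and $\kappa$.

\begin{definition}[Gradient attack]
In each round, a gradient attack chooses $u\in\R^d$ and receives $Gu$, then chooses $y\in\R^M$ and receives $G^\top y$. It has no other access to $G$. Its choices may be adaptive, and its computation is unrestricted.
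\end{definition}

One round gives all scores of all members at one point, and the gradient of any function of these scores. PGD with any loss, ARC and LCA, with or without restarts, are therefore gradient attacks with at most one round per forward or backward pass.

\begin{definition}[Lipschitz attack]
An attack $\mathcal A$ is Lipschitz if there is a sequence $\Lambda=\Lambda_d\to0$ such that $|\mathcal A(G)-\mathcal A(G')|\le\Lambda\|G-G'\|_F$ for all $G,G'$ and every value of its random seed.
\end{definition}

Such an attack may read all of $G$. In our normalization, the dimension-free Lipschitz algorithms of~\cite{hs} have $\Lambda=O(d^{-1/2})$.

\section{Limits of existing attacks}\label{sec:limits}

\subsection{The optimal attack}

We start with the value that attacks try to estimate. Let $t_2=1$ and $t_\infty=2/\pi$. For $t\ge t_p$, define
\[
I_2(t)=\tfrac12(t-1-\log t),\qquad
I_\infty(t)=\sup_{\lambda\ge0}\Big\{\lambda\sqrt t-\tfrac{\lambda^2}2-\log(2\Phi(\lambda))\Big\}.
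\]
Let $\OPT_p(\rho)$ be the unique $t>t_p$ with $I_p(t)=\rho t/2$ (see Appendix~\ref{app:functions}). For $p=2$ this equation reads $(1-\rho)t=1+\log t$.

\begin{theorem}[Optimal error]\label{thm:opt}
Assume~\eqref{eq:regime} and let $p\in\{2,\infty\}$. Then
\[
\frac1n\max_{\delta\in\Ball_p}N(\delta)\longrightarrow\min\{\mu,\OPT_p(\rho)\}\quad\text{in probability.}
\]
\end{theorem}

The proof is in Appendix~\ref{app:opt}. Although the normals are independent, a few of the exponentially many subsets of them are unusually well aligned, and the optimal attack uses one of these.

\subsection{LCA and its limitations}

LCA goes through the members and keeps a pool of members that can be fooled together. We analyze it with an exact inner solver. The pool is a set of rows, and the current point $z$ is the shortest vector with $g_a\cdot z\ge\kappa$ for all rows in the pool. For the next member, we take the wrong class with the highest score at $z$. Its row joins the pool if the enlarged system has a solution in $\Ball_2$. This is Algorithm~\ref{alg} below with $B=1$.

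For $K=2$, the pool is exactly that of~\cite[Algorithm 1]{lca}. For $K>2$, this is an idealization of~\cite[Algorithm 2]{lca} in which a target class stays fixed once chosen. The performance of LCA is described by the function
\begin{equation}\label{eq:alg}
\ALG(\rho)=\int_0^1\frac{dq}{(1-\sqrt{\rho q})^2}
=\frac2\rho\Big(\frac{\sqrt\rho}{1-\sqrt\rho}+\log(1-\sqrt\rho)\Big),\qquad \ALG(0)=1 .
\end{equation}

\begin{theorem}[Error of LCA]\label{thm:lca}
Assume~\eqref{eq:regime} and $2\kappa^{-2}\log(K-1)\to\beta$, and let $\eta>0$. Run the above version of LCA under $\ell_2$, in an order independent of $G$. W.o.p.\ its output satisfies
\[
\big|N(z)/n-\min\{\mu,\ALG(\beta)\}\big|\le\eta .
\]
The same holds for every point of $\Ball_2$ that satisfies the constraints of the final pool, and for the best of $e^{o(d)}$ runs in random orders.
\end{theorem}

The proof is in Appendix~\ref{app:lca}. To see where~\eqref{eq:alg} comes from, suppose that $|z|^2=q$. The best wrong score of a new member is then about $\sqrt{\beta q}\,\kappa$, and raising it to $\kappa$ increases $q$ by about $(1-\sqrt{\beta q})^2/n$.

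For two classes we have $\beta=0$, so LCA fools about $n$ members however many are available. In the best order it would fool about $\OPT_2(\rho)n$, since it can start with an optimal set. Thus maximality gives no constant approximation ratio, even on average and with restarts.

\subsection{Gradient attacks and Lipschitz attacks}

The next two theorems limit what can be gained by changing the loss, the step size or the search strategy.

\begin{theorem}[Limit of gradient attacks]\label{thm:query}
Assume~\eqref{eq:regime} and let $\eta>0$. There is $c=c(\rho,\eta)>0$ such that, for large $d$, the output $\delta$ of any gradient attack with at most $cd$ rounds satisfies, with probability at least $1-e^{-cd}$,
\[
\frac{N(\delta)}n\le
\begin{cases}
\ALG(\rho)+\eta&\text{under }\ell_2,\\[2pt]
C_0\log^2\dfrac{e}{1-\rho}&\text{under }\ell_\infty.
\end{cases}
\]
Here $C_0$ is a universal constant.
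\end{theorem}

The number of rounds is of the best possible order, since $d$ rounds reveal $G$. The proof (Appendix~\ref{app:query}) rests on the order in which information arrives. A row whose score is large because of late queries could not be singled out by the early gradients. The rest of its way to $\kappa$ must then be paid for with the part of the budget spent on late directions.

\begin{theorem}[Limit of Lipschitz attacks]\label{thm:lip}
Assume~\eqref{eq:regime} and let $\eta>0$. Any Lipschitz $\ell_2$ attack satisfies $N(\mathcal A(G))\le(\ALG(\rho)+\eta)n$ w.h.p.
\end{theorem}

The proof (Appendix~\ref{app:lip}) runs the attack on correlated copies of $G$, following the branching overlap gap method of Huang and Sellke~\cite{hs}; see also~\cite{hss}. The sharp constant comes from an explicit potential function.

\section{Block Climber attack}\label{sec:block}

\subsection{Reaching the threshold}

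LCA accepts every member that it can afford, and so it spends its budget on the first ones that it meets. The Block Climber looks at $B$ members at a time and tries only the one that is closest to being fooled. Choosing the best element of a fresh block is the idea behind the incremental greedy procedure of Gamarnik and Li~\cite{gl}.

\begin{algorithm}[t]
\caption{Block Climber with block size $B$}\label{alg}
\begin{algorithmic}[1]
\State Form $\lfloor m/B\rfloor$ disjoint blocks of $B$ members. Set $S=\emptyset$ and $z=0$.
\For{each block}
\State Let $u=z/|z|$, or $u=e_1$ if $z=0$.
\State Let $a$ be the row of the block that maximizes $g_a\cdot u$.
\State Let $z'$ be the shortest vector with $g_{a'}\cdot z'\ge\kappa$ for all $a'\in S\cup\{a\}$.
\State If $z'$ exists and $|z'|\le1$, add $a$ to $S$ and set $z=z'$.
\EndFor
\State \Return $z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[The $\ell_2$ limits are attained]\label{thm:block}
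Assume~\eqref{eq:regime} and let $\eta>0$. Each of the following $\ell_2$ attacks runs in polynomial time and w.h.p.\ fools at least $(\min\{\mu,\ALG(\rho)\}-\eta)n$ members.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} with $B=\max\{1,\lfloor m/(\kappa n)\rfloor\}$.
\item[(b)] A batched version of it, which is a gradient attack whose number of rounds depends only on $\rho$ and $\eta$. If $\kappa=d^{o(1)}$, this version agrees w.h.p.\ with a Lipschitz attack.
\end{enumerate}
\end{theorem}

The batched version and the proof are in Appendix~\ref{app:block}. The condition $\kappa=d^{o(1)}$ holds whenever $M$ is polynomial in $d$. Under $\ell_2$, a constant number of gradient evaluations therefore achieves almost all that $cd$ evaluations can.

If $\mu<\infty$, then $B=1$ and $\beta=\rho$. So on mixtures with many classes and $O(n)$ members, the version of LCA in Theorem~\ref{thm:lca} already reaches the limits of Theorems~\ref{thm:query} and~\ref{thm:lip}. Its choice of the best wrong class does the work of the blocks.

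\subsection{The gap to the optimal attack}

\begin{proposition}\label{prop:gap}
For every $\rho\in(0,1)$ we have $1<\ALG(\rho)<\OPT_2(\rho)$. As $\rho\to1$,
\[
\ALG(\rho)\sim\frac4{1-\rho},\qquad
\OPT_2(\rho)\sim\frac{\log\frac1{1-\rho}}{1-\rho},\qquad
\OPT_\infty(\rho)\sim\frac{2\log2}{1-\rho}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:functions}, and Table~\ref{tab} gives some values.

\begin{table}[t]
\centering
\caption{Limits of $N/n$ for binary mixtures under $\ell_2$, computed from the formulas.}\label{tab}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lcccc}
\toprule
$\rho$&0.25&0.5&0.9&0.99\\
\midrule
LCA&1&1&1&1\\
Block Climber&2.45&4.75&34.5&390\\
Optimal attack&2.62&5.36&48.9&764\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Mixtures that only appear robust]\label{cor}
Let $p\in\{2,\infty\}$ and $\eta>0$. There are $c>0$ and parameters $\kappa,m,K$, with $m,K\le d$ for large $d$, such that the random mixture has the following properties.
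\begin{enumerate}
\item[(i)] W.h.p.\ some $\delta\in\Ball_p$ causes an error of $1-o(1)$.
\item[(ii)] Any gradient attack with at most $cd$ rounds causes an error of at most $\eta$ w.h.p.
\item[(iii)] If $p=2$, the bound in (ii) also holds for any Lipschitz attack, and for the version of LCA in Theorem~\ref{thm:lca} with $e^{o(d)}$ restarts.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\kappa^2=\log d$, $K=\lceil d^{\rho/2}\rceil+1$ and $m=\lfloor\OPT_p(\rho)n\rfloor$. Then~\eqref{eq:regime} holds with $\mu=\OPT_p(\rho)$, and Theorem~\ref{thm:opt} gives (i). By Proposition~\ref{prop:gap}, the bounds of Theorems~\ref{thm:lca}--\ref{thm:lip} are smaller than $\eta\mu$ when $\rho$ is close enough to $1$. \qed
\end{proof}

\section{Conclusions and future work}

For Gaussian linear mixtures in the regime~\eqref{eq:regime}, the $\ell_2$ optimality gap of LCA has two parts. The first, from $\ALG(\beta)$ to $\ALG(\rho)$, is removed by choosing which members to attack. The second, from $\ALG(\rho)$ to $\OPT_2(\rho)$, is out of reach of Lipschitz attacks and of attacks with at most $cd$ gradient evaluations. Agreement among such attacks is therefore no evidence that the true robustness has been found.

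Our results are asymptotic, and we have not tested them on trained networks, whose members are neither linear nor independent. We do not prove hardness for all polynomial-time algorithms that read the weights, although we conjecture that $\ALG(\rho)$ is their limit too. Under $\ell_\infty$, the exact threshold for gradient attacks remains open.

\newpage
\appendix
\noindent\textbf{\Large Supplementary Material}

\section{Supplementary details}

\subsection{Gaussian estimates}

We use the following standard facts~\cite{blm,versh}.
\begin{itemize}
\item A real $\Lambda$-Lipschitz function $f$ of a standard Gaussian vector has variance at most $\Lambda^2$, and $\Prob(\pm(f-\E f)\ge x)\le e^{-x^2/(2\Lambda^2)}$.
\item A $k\times k'$ standard Gaussian matrix has expected operator norm at most $\sqrt k+\sqrt{k'}$.
\item The maximum of $Q$ independent standard normals has mean $\sqrt{2\log Q}+O(1)$.
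\end{itemize}
By~\eqref{eq:regime}, $\log M=o(d)$ and $M/d\to\infty$. For fixed $r$ and $s$, the number of subsets of size at most $sn$ of a set of size $rM$ is at most
\begin{equation}\label{eq:count}
\big(erM/(sn)\big)^{sn}=\exp\big((\rho s/2+o(1))d\big).
\end{equation}
Let $\|H\|_{(r)}^2$ be the sum of the $r$ largest squared singular values of $H$. This defines a norm with $\|H\|_{(r)}\le\min\{\|H\|_F,\sqrt r\|H\|\}$. If $V$ has $r$ columns, then $\|HV\|_F\le\|H\|_{(r)}\|V\|$.

\begin{lemma}\label{lem:rip}
Fix an integer $r\ge1$ and $s,\zeta>0$. Let $H$ be a standard Gaussian matrix with at most $rM$ rows and $d'\le d$ columns. W.o.p., every set $R$ of at most $sn$ rows satisfies
\[
\|H_R\|_{(r)}\le\sqrt{rd'}+(\sqrt{\rho s}+\zeta)\sqrt d .
\]
\end{lemma}

\begin{proof}
For a fixed $R$, the left side is $1$-Lipschitz in $H$ and has mean at most $\sqrt{rd'}+o(\sqrt d)$. So the bound fails with probability at most $\exp(-(\sqrt{\rho s}+\zeta)^2d/2+o(d))$. Sum over $R$ using~\eqref{eq:count}. \qed
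\end{proof}

\begin{lemma}\label{lem:few}
Fix $\gamma,s>0$. Let $H$ be a standard Gaussian matrix with at most $M$ rows and $d'\le\min\{1,\gamma^2s/4\}\,d$ columns. W.o.p., for every $u\in\R^{d'}$, at most $sn$ entries of $Hu$ exceed $(\sqrt\rho+\gamma)\kappa|u|$.
\end{lemma}

\begin{proof}
Otherwise some set $R$ of $\lfloor sn\rfloor$ rows has $\|H_R\|\ge(\sqrt{\rho s}+\gamma\sqrt s-o(1))\sqrt d$. This contradicts Lemma~\ref{lem:rip} with $r=1$ and $\zeta=\gamma\sqrt s/4$. \qed
\end{proof}

For $H=G$ we can take $s=4/\gamma^2$. In particular, for fixed $\lambda>\sigma>0$, w.o.p.
\begin{equation}\label{eq:short}
\#\{a:g_a\cdot v\ge\lambda\kappa\}\le\frac{4n}{(\lambda/\sigma-1)^2}\qquad\text{for all }|v|\le\sigma .
\end{equation}

\subsection{The threshold functions and Proposition~\ref{prop:gap}}\label{app:functions}

We first check that $2I_p(t)/t$ increases continuously and strictly from $0$ to $1$ on $[t_p,\infty)$, so that $\OPT_p$ is well defined. For $p=2$ this ratio equals $1-(1+\log t)/t$, and the claim is clear.

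For $p=\infty$, let $\psi=\log(2\Phi)$. This function is concave and increasing, with $\psi(0)=0$. The supremum that defines $I_\infty(x^2)$ is attained when $x=\lambda+\psi'(\lambda)$. The derivative of $I_\infty(x^2)/x^2$ then has the sign of
\[
x\lambda-2I_\infty(x^2)=2\psi(\lambda)-\lambda\psi'(\lambda),
\]
which is positive for $\lambda>0$. Moreover,
\[
I_\infty(t)=t/2-\psi(\lambda)-\psi'(\lambda)^2/2=t/2-\log2+o(1)\qquad(t\to\infty).
\]
This proves the claim and the asymptotics of $\OPT_\infty$. Those of $\ALG$ and $\OPT_2$ follow from~\eqref{eq:alg} and from $(1-\rho)t=1+\log t$.

For the inequalities, let $Y=(1-\sqrt{\rho q})^{-2}$ with $q$ uniform on $[0,1]$. Then $\ALG(\rho)=\E Y>1$. Expanding in powers of $\sqrt\rho$ gives
\[
\E Y=\sum_{j\ge0}\Big(2-\frac2{j+2}\Big)\rho^{j/2},\qquad
\E\log Y=\sum_{j\ge1}\Big(\frac2j-\frac2{j+2}\Big)\rho^{j/2}.
\]
Hence $(1-\rho)\E Y-1=\E\log Y<\log\E Y$, by Jensen's inequality. This says that $2I_2(t)/t<\rho$ at $t=\ALG(\rho)$, so $\ALG(\rho)<\OPT_2(\rho)$. \qed

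\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Write $I=I_p$ and $\sigma(x)=\max_{\delta\in\Ball_p}x\cdot\delta$. Thus $\sigma(x)=|x|$ for $p=2$, and $\sigma(x)=\|x\|_1/\sqrt d$ for $p=\infty$. For a set $S$ of rows, let
\[
X_S=|S|^{-1/2}\sum_{a\in S}g_a\sim\mathcal N(0,I_d).
\]
Cram\'er's theorem, applied to the squares or to the absolute values of the coordinates, gives
\begin{equation}\label{eq:cramer}
\Prob\big(\sigma(X_S)\ge\sqrt{td}\big)=e^{-(I(t)+o(1))d}\qquad(t>t_p).
\end{equation}

\paragraph{Upper bound.}
Let $t>\OPT_p(\rho)$. If $\lceil tn\rceil$ members are fooled together, then some set $S$ of $\lceil tn\rceil$ rows has $\sigma(X_S)\ge\sqrt{td}$. By~\eqref{eq:count} and~\eqref{eq:cramer}, this has probability at most $e^{(\rho t/2-I(t)+o(1))d}\to0$. Also $N\le m$.

\paragraph{Lower bound.}
We use a truncated second moment, followed by concentration as in~\cite{frieze}. Fix $0<t<\min\{\mu,\OPT_p(\rho)\}$, and choose $t'>\max\{t,t_p\}$ with $I(t')<\rho t/2$. Let $A=\{x:\sigma(x)\ge\sqrt{t'd}\}$, and write its Gaussian measure as $e^{-D}$. Then $D=(I(t')+o(1))d$.

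Put $k=\lfloor tn\rfloor$ and form $k$ disjoint groups of $\lfloor m/k\rfloor$ members. Each group has $Q=\lfloor m/k\rfloor(K-1)$ rows, and $k\log Q=(\rho t/2+o(1))d$. Hence $Q\ge e^{D/k}$ for large $d$. A \emph{transversal} is a set $S$ with one row from each group. Let $\delta_S\in\Ball_p$ be a measurable function of $X_S$ with $X_S\cdot\delta_S=\sigma(X_S)$.

For $0<s<1$, put $\pi_s(x)=\Prob(\sqrt s\,x+\sqrt{1-s}\,W\in A)$ with $W\sim\mathcal N(0,I_d)$. If $R\subset S$ has size $sk$, then $\pi_s(X_R)$ is the probability that $X_S\in A$ given the rows in $R$. Fix $\varepsilon>0$. Call a transversal $S$ \emph{good} if
\begin{enumerate}
\item[(i)] $X_S\in A$;
\item[(ii)] $\sum_{a\in S}\big((g_a-X_S/\sqrt k)\cdot\delta_S\big)^2\le2k$;
\item[(iii)] $\pi_s(X_R)\le\tau_s:=e^{-(1-s)D+\varepsilon d}$ for all $\emptyset\ne R\subsetneq S$, where $s=|R|/k$.
\end{enumerate}

The residuals $g_a-X_S/\sqrt k$ are independent of $X_S$. Given $X_S$, the sum in (ii) therefore has mean at most $k$, and (ii) holds with probability at least $1/2$.

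For (iii) we use Gaussian hypercontractivity~\cite{nelson}. It states that for $\theta>0$, the operator $f\mapsto\E f(\sqrt s\,\cdot+\sqrt{1-s}\,W)$ is a contraction from $L^{1+s\theta}$ to $L^{1+\theta}$ of the Gaussian measure. It follows that
\begin{align*}
\Prob\big(X_S\in A,\ \pi_s(X_R)>\tau_s\big)
&\le\tau_s^{-\theta}\,\E\,\pi_s(X_R)^{1+\theta}
\le\tau_s^{-\theta}e^{-D(1+\theta)/(1+s\theta)}\\
&=e^{-D}\exp\Big(-\theta\varepsilon d+\frac{\theta^2s(1-s)D}{1+s\theta}\Big).
\end{align*}
For $\theta=2\varepsilon d/D$ this is at most $e^{-D}e^{-\varepsilon^2d^2/D}$. There are only $2^k=e^{o(d)}$ sets $R$, so $\Prob(S\text{ is good})\ge e^{-D}/3$ for large $d$.

Let $Z$ be the number of good transversals, so that $\E Z\ge Q^ke^{-D}/3$. Suppose that $S\cap S'=R$. Given the rows of a good $S$, the event $X_{S'}\in A$ has probability at most $\tau_{|R|/k}$. This follows from (iii), and is immediate when $R=\emptyset$ or $R=S$. At most $Q^{k-|R|}$ transversals meet $S$ exactly in $R$. Therefore
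\[
\E Z^2\le\E Z\cdot Q^ke^{-D+\varepsilon d}\sum_{R\subseteq S}\big(e^{D/k}/Q\big)^{|R|}
\le3\cdot2^ke^{\varepsilon d}(\E Z)^2 ,
\]
and $\Prob(Z>0)\ge e^{-2\varepsilon d}$ for large $d$.

Finally, put $\kappa'=\kappa\sqrt{t'/t}$ and
\[
f(G)=\min_{S\text{ transversal}}\ \min_{\delta\in\Ball_p}\Big(\sum_{a\in S}(\kappa'-g_a\cdot\delta)_+^2\Big)^{1/2}.
\]
If $Z>0$, then (i) and (ii) give $f\le\sqrt{2k}$. Since $f$ is $1$-Lipschitz, concentration forces $\E f\le\sqrt{2k}+2\sqrt{\varepsilon d}$. As $\varepsilon$ is arbitrary, $\E f=o(\sqrt d)$. For a minimizing pair $(S,\delta)$, at most $f^2/(\kappa'-\kappa)^2=o_P(n)$ rows of $S$ have $g_a\cdot\delta<\kappa$. The rows of $S$ belong to distinct members, so $N(\delta)\ge tn-o_P(n)$. \qed

\subsection{Proof of Theorem~\ref{thm:lca}}\label{app:lca}

By~\eqref{eq:regime} we have $\beta\le\rho<1$. The theorem follows from the next lemma with $B=1$, the bound $N\le m$, and a union bound over the runs.

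\begin{lemma}\label{lem:climb}
Assume~\eqref{eq:regime}, $2\kappa^{-2}\log(B(K-1))\to\beta<1$ and $\lfloor m/B\rfloor/n\to\nu\in(0,\infty]$. Let $\eta>0$. W.o.p.\ the final pool of Algorithm~\ref{alg} has at least $(\min\{\nu,\ALG(\beta)\}-\eta)n$ rows. If $B=1$, then w.o.p.\ every $\delta\in\Ball_2$ that satisfies the constraints of this pool has $N(\delta)\le(\ALG(\beta)+\eta)n$.
\end{lemma}

\begin{proof}
Fix a small $\gamma>0$. Implicit constants depend only on $\beta$ and $\rho$. Let
\[
J=\min\{\lfloor m/B\rfloor,\ \lceil(\ALG(\beta)+1)n\rceil\}.
\]
Let $\xi_j$ be the maximum of $g_a\cdot u$ in block $j$, and put $\varepsilon_j=|\xi_j/\kappa-\sqrt\beta|$. The unit vector $u$ depends only on earlier blocks, so the $\xi_j$ are independent maxima of $B(K-1)$ standard normals. The quantity $\kappa(\sum_{j\le J}\varepsilon_j^2)^{1/2}$ is a $1$-Lipschitz function of these normals, with mean $o(\sqrt d)$. So w.o.p.
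\begin{equation}\label{eq:eps}
\sum_{j\le J}\varepsilon_j^2\le\gamma^2n,\qquad\text{and hence}\qquad\sum_{j\le J}\varepsilon_j=O(\gamma n).
\end{equation}
For a row $g$ of a block $j\le J$, let $g^\perp$ be its component orthogonal to the rows already in the pool. Since $J=o(d)$ and $\log M=o(d)$, w.o.p.\ all these rows satisfy
\[
(1-\gamma)d\le|g^\perp|^2\le|g|^2\le(1+\gamma)d .
\]
We work on these two events.

\smallskip\noindent\emph{One step.}
The point $z$ is the projection of $0$ onto the polyhedron defined by the pool. So it lies in the span of the pool, and
\begin{equation}\label{eq:pyth}
|\delta-z|^2\le|\delta|^2-|z|^2\quad\text{for every $\delta$ in this polyhedron.}
\end{equation}
Let $g$ be the selected row and $h=(\kappa-g\cdot z)_+$. Then $|z'-z|\ge h/|g|$, and the point $z+hg^\perp/|g^\perp|^2$ satisfies the enlarged system. Hence
\[
h^2/|g|^2\le|z'|^2-|z|^2\le h^2/|g^\perp|^2 .
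\]

\noindent\emph{Up to the first rejection.}
Let $j_0$ be the first rejected block, with $j_0=\infty$ if there is none. Put $q_0=0$, and let $q_j$ be the value of $|z'|^2$ at block $j\le\min\{j_0,J\}$. The last display gives
\[
n(q_j-q_{j-1})=\big(1-\sqrt{\beta q_{j-1}}\big)^2+O(\gamma+\varepsilon_j+\varepsilon_j^2).
\]
In particular $q_j-q_{j-1}=O(\gamma^2)$ for large $d$. Let $\Psi(q)=\int_0^q(1-\sqrt{\beta s})^{-2}ds$. Its derivative is bounded and $\frac12$-H\"older on $[0,1+O(\gamma^2)]$. Therefore
\[
n\big(\Psi(q_j)-\Psi(q_{j-1})\big)=1+O(\gamma+\varepsilon_j+\varepsilon_j^2),
\]
and~\eqref{eq:eps} gives $\Psi(q_j)=j/n+O(\gamma)$.

If $j_0>J$, then $J/n\le\Psi(1)+O(\gamma)=\ALG(\beta)+O(\gamma)$. So $J=\lfloor m/B\rfloor$, every block is accepted, and both claims hold. If $j_0\le J$, then $q_{j_0-1}\le1<q_{j_0}$, so $j_0/n=\ALG(\beta)+O(\gamma)$. This proves the first claim.

\smallskip\noindent\emph{After the first rejection.}
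Let $B=1$ and $j_0\le J$, and let $\bar z$ be the current point at block $j_0$. Then $|\bar z|^2\ge1-O(\gamma^2)$. By~\eqref{eq:pyth}, every $\delta$ as in the statement has $|\delta-\bar z|=O(\gamma)$. Put $\lambda=(1-\sqrt\rho)/2$. A row of a later member with $g\cdot\delta\ge\kappa$ satisfies
\[
g\cdot\bar z>(\sqrt\rho+\lambda)\kappa\qquad\text{or}\qquad g\cdot(\delta-\bar z)\ge\lambda\kappa .
\]
Given the history up to $j_0$, the later rows are standard Gaussian. So Lemma~\ref{lem:few} with $d'=1$ shows that w.o.p.\ at most $\gamma n$ of them are of the first kind. By~\eqref{eq:short}, w.o.p.\ $O(\gamma^2n)$ are of the second kind. Thus $N(\delta)\le j_0+O(\gamma n)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:query}}\label{app:query}

Fix the random seed, and add a last round that queries the output $\delta$. Let $T\le cd+1$ be the number of rounds. We may assume that the queries $u_1,\dots,u_T$ are orthonormal, and likewise $y_1,\dots,y_T$. Indeed, each query can be replaced by its normalized component orthogonal to the earlier ones, or by any unit vector orthogonal to them if this component is zero.

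Let $U$ and $Y$ be the matrices with these columns. Then $\delta=U\alpha$ with $|\alpha|\le1$. For $v\in\R^T$, the vectors $v_{\le j}$ and $v_{>j}$ keep the indicated coordinates and set the others to zero. Fix $\gamma>0$ with $\sqrt\rho+3\gamma<1$, and put
\begin{equation}\label{eq:phi}
\varphi(q)=\big(1-3\gamma-\sqrt{\rho q}\big)^{-2}.
\end{equation}
The constant $c$ is chosen last.

\paragraph{Step 1: a triangular decomposition.}
We use the usual Gaussian conditioning argument~\cite{bolt,ser}. Given the answers so far, $G$ is still standard Gaussian as a map between the orthogonal complements of the two families of queries. Thus the component of $Gu_j$ orthogonal to $y_1,\dots,y_{j-1}$ is a fresh standard Gaussian vector in that complement. Complete it with independent Gaussian coordinates along $y_1,\dots,y_{j-1}$ to a vector $\xi_j\in\R^M$. In the same way, complete the component of $G^\top y_j$ orthogonal to $u_1,\dots,u_j$ to a vector $\zeta_j\in\R^d$.

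In the sequence $u_1,\xi_1,y_1,\zeta_1,u_2,\dots$, each $\xi_j$ and each $\zeta_j$ is standard Gaussian and independent of all that precedes it. For $l<j$ we have $y_l\cdot Gu_j=\zeta_l\cdot u_j$, so
\[
Gu_j=\xi_j+\sum_{l<j}(\zeta_l\cdot u_j-y_l\cdot\xi_j)\,y_l .
\]
Let $\Xi$ and $Z$ have columns $\xi_j$ and $\zeta_j$. Put $\Gamma_{lj}=y_l\cdot\xi_j$ for $l<j$, and $\Gamma_{lj}=\zeta_l\cdot u_j$ for $l\ge j$. These entries are coordinates of fresh Gaussian vectors in orthonormal systems chosen earlier, so $\Gamma$ is a $T\times T$ standard Gaussian matrix. We obtain
\begin{equation}\label{eq:dec}
G\delta=\Xi\alpha+Yb,\qquad b=C\alpha,\qquad C=Z^\top U-\Gamma ,
\end{equation}
and $C$ is strictly upper triangular. If $c$ is small, then w.o.p.\ $\|\Gamma\|\le\gamma\sqrt d/2$ and $\|Z\|\le(1+\gamma/2)\sqrt d$. Hence $\|C\|\le(1+\gamma)\sqrt d\le2\sqrt d$.

\paragraph{Step 2: exceptional rows.}
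Fix levels $0=q_0<q_1<\dots<q_L=1$, and put $s=\gamma/(3L)$. Let $j_0=0$. For $\ell\ge1$, let $j_\ell$ be the largest $j\le T$ with $|\alpha_{\le j}|^2\le q_\ell$, so that $j_L=T$. Call a row $a$ \emph{exceptional} if for some $\ell\ge1$, with $j=j_\ell$, one of the following holds:
\begin{enumerate}
\item[(E1)] $(\Xi\alpha_{\le j})_a>(\sqrt{\rho q_\ell}+\gamma)\kappa$;
\item[(E2)] $(\Xi\alpha_{>j})_a>\gamma\kappa$ and $(Yb_{\le j})_a>\gamma\kappa$.
\end{enumerate}
We claim that w.o.p.\ at most $\gamma n$ rows are exceptional. By Lemma~\ref{lem:few} applied to $\Xi$, each $\ell$ gives at most $sn$ rows of type (E1).

For (E2), fix for each $j$ a net of mesh $\gamma\sqrt{sd}/2$ in the ball of radius $2\sqrt d$ of $\R^j$, with at most $(1+8/(\gamma\sqrt s))^T$ points. For a net point $\tilde b$, the set
\[
E=\{a:(Y\tilde b)_a>\gamma\kappa/2\}
\]
has at most $16n/\gamma^2$ elements. It is determined by $y_1,\dots,y_j$, so it is independent of $\xi_{j+1},\dots,\xi_T$. For small $c$, the submatrix of $\Xi$ with these columns and with rows in $E$ therefore has norm at most $\gamma\sqrt{sd}$, except with probability $e^{-\gamma^2sd/8}$. By a union bound, if $c$ is small enough, this holds w.o.p.\ for all $j$ and $\tilde b$.

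Now take $j=j_\ell$, and let $\tilde b$ be closest to $b_{\le j}$. At most $sn$ rows of $E$ have $(\Xi\alpha_{>j})_a>\gamma\kappa$. Since $|Y(b_{\le j}-\tilde b)|\le\gamma\sqrt{sd}/2$, at most $sn$ rows outside $E$ have $(Yb_{\le j})_a>\gamma\kappa$. In total there are at most $3Lsn=\gamma n$ exceptional rows.

\paragraph{Step 3: the other rows.}
Consider the non-exceptional rows with $g_a\cdot\delta\ge\kappa$. Put such a row in $F_\ell$ if $\ell\ge1$ is the smallest index with $(\Xi\alpha)_a\le(\sqrt{\rho q_\ell}+2\gamma)\kappa$. This index exists because (E1) fails for $\ell=L$. Thus
\[
N(\delta)\le\gamma n+\sum_{\ell=1}^L|F_\ell| .
\]

Let $a\in F_k$ and $0\le\ell<k$. We claim that $(Yb_{\le j_\ell})_a\le\gamma\kappa$. This is trivial for $\ell=0$. For $\ell\ge1$ we have $(\Xi\alpha)_a>(\sqrt{\rho q_\ell}+2\gamma)\kappa$. As (E1) fails, this gives $(\Xi\alpha_{>j_\ell})_a>\gamma\kappa$, and the claim follows because (E2) fails. By~\eqref{eq:dec},
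\[
(Yb_{>j_\ell})_a\ge\kappa-(\Xi\alpha)_a-\gamma\kappa\ge\kappa\,\varphi(q_k)^{-1/2}.
\]
Summing the squares over these rows gives
\begin{equation}\label{eq:tail}
\sum_{k>\ell}\frac{|F_k|}{\varphi(q_k)}\le\frac{|b_{>j_\ell}|^2}{\kappa^2}\qquad(0\le\ell<L).
\end{equation}

\paragraph{Step 4: the $\ell_2$ bound.}
Take $q_\ell=\ell/L$. Since $C$ is strictly upper triangular, $|b_{>j}|\le\|C\|\,|\alpha_{>j+1}|$. By the choice of $j_\ell$, we have $|\alpha_{>j_\ell+1}|^2\le1-q_\ell$. So the right side of~\eqref{eq:tail} is at most $(1+\gamma)^2n(1-\ell/L)$. As $\varphi$ is positive and increasing, summation by parts gives
\[
\sum_{k=1}^L|F_k|\le(1+\gamma)^2\,\frac nL\sum_{k=1}^L\varphi(k/L).
\]
For small $\gamma$ and large $L$, this yields $N(\delta)\le(\ALG(\rho)+\eta)n$.

\paragraph{Step 5: the $\ell_\infty$ bound.}
Take $L=\lceil\log_2\frac1{1-\rho}\rceil$, $\gamma=2^{-L-4}$, and $q_\ell=1-2^{-\ell}$ for $\ell<L$. Then $1-\sqrt{\rho q_\ell}\ge2^{-\ell-1}$ for all $\ell\le L$, so $\varphi(q_\ell)\le4^{\ell+2}$. In this step, implicit constants are universal. We will show that w.o.p.
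\begin{equation}\label{eq:cube}
|b_{>j_\ell}|^2=O\big((\ell+1)4^{-\ell}d\big)\qquad(0\le\ell<L).
\end{equation}
By~\eqref{eq:tail}, this gives $|F_\ell|=O(\ell n)$ and hence $N(\delta)=O(L^2n)$, as required.

The bound~\eqref{eq:cube} is clear if $\ell=0$ or $j_\ell=T$. Otherwise put $j=j_\ell$, $\theta=2^{-\ell}$ and $x=U\alpha_{\le j+1}$. Then
\[
1-|\delta|^2+|\delta-x|^2=1-|x|^2<\theta .
\]
Approximate $\alpha_{\le j+1}$ by a point $\tilde\alpha$ of a fixed $\theta/3$-net of the unit ball of $\R^{j+1}$. Let $\tilde x=U\tilde\alpha$, and let $w$ be a vertex of $\Ball_\infty$ with the signs of $\tilde x$. For each coordinate $i$,
\[
\sqrt d\,|\delta_i-w_i|\le2\big(1-d\delta_i^2+d(\delta_i-\tilde x_i)^2\big).
\]
Indeed, if $\delta_iw_i\ge0$, the left side is $1-\sqrt d|\delta_i|\le1-d\delta_i^2$. Otherwise $|\delta_i-\tilde x_i|\ge|\delta_i|$, and the right side is at least $2$. Summing over $i$ gives $\|\delta-w\|_1\le4\theta\sqrt d$.

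Since also $\|\delta-w\|_\infty\le2/\sqrt d$, the vector $\delta-w$ is a convex combination of vectors with at most $\lceil2\theta d\rceil$ nonzero entries, each equal to $\pm2/\sqrt d$. There are $e^{O(\theta\ell d)}$ such vectors, and each has norm $O(\sqrt\theta)$. For small $c$, concentration and a union bound give, w.o.p.,
\[
|Z^\top(\delta-w)|=O(\sqrt\theta)\big(\sqrt T+O(\sqrt{\theta\ell d})\big)=O(\theta\sqrt{\ell d}).
\]
For fixed $j$ and $\tilde\alpha$, the unit vector $w$ is determined by $u_1,\dots,u_{j+1}$, so it is independent of $\zeta_{j+1},\dots,\zeta_T$. For small $c$, a union bound over $j$ and $\tilde\alpha$ then gives $|(Z^\top w)_{>j}|\le\theta\sqrt d$ w.o.p. Finally, $b=Z^\top\delta-\Gamma\alpha$ and $\|\Gamma\|\le\theta\sqrt d$. These three bounds prove~\eqref{eq:cube}. \qed

\subsection{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

It suffices to treat deterministic attacks. Fix $\gamma$ and $\varphi$ as in~\eqref{eq:phi}. Put $s_0=4/\gamma^2$ and $s_1=4/(\gamma\sqrt L/2-1)^2$, where the integers $r$ and $L>4/\gamma^2$ are so large that
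\begin{equation}\label{eq:rL}
\big(\sqrt r+\sqrt{s_0+rs_1}+1\big)^2\le(1+\gamma)r .
\end{equation}

\paragraph{Step 1: a martingale with small steps.}
Reveal the entries of $G$ one at a time, row after row, and consider the conditional expectation of $\mathcal A(G)$. Its mean squared norm is nondecreasing and at most $1$. It grows by at most $\Lambda^2$ per entry, because a $\Lambda$-Lipschitz vector function of one standard normal has total variance at most $\Lambda^2$.

We can therefore choose deterministic cut times, with $\sigma$-fields $\mathcal F_0\subseteq\dots\subseteq\mathcal F_L$, such that $\mathcal F_0$ is trivial, $\mathcal F_L$ is generated by $G$, and
\[
x_\ell=\E[\mathcal A(G)\mid\mathcal F_\ell],\qquad q_\ell=\E|x_\ell|^2,\qquad
\Delta_\ell:=q_\ell-q_{\ell-1}\le1/L+\Lambda^2 .
\]
Put $v_\ell=x_\ell-x_{\ell-1}$. Each $x_\ell$ is $\Lambda$-Lipschitz in $G$, so
\begin{equation}\label{eq:conc}
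|x_\ell|\le\sqrt{q_\ell}+o_P(1),\qquad|v_\ell|\le\sqrt{\Delta_\ell}+o_P(1).
\end{equation}
For the same reason, every $\mathcal F_{\ell-1}$-measurable vector $y$ satisfies
\begin{equation}\label{eq:poinc}
\E\big[(y\cdot v_\ell)^2\mid\mathcal F_{\ell-1}\big]\le\Lambda^2|y|^2 .
\end{equation}
Discard the at most $L$ rows that are split by a cut. Let $R_\ell$ be the set of remaining rows revealed by time $\ell$.

\paragraph{Step 2: a potential.}
Put $f_\ell=(\sqrt{\rho q_\ell}+3\gamma)\kappa$ and $\lambda_\ell=(\kappa-f_\ell)^{-2}=\varphi(q_\ell)/\kappa^2$. Define
\[
\psi_\ell(h)=\min\{1,\lambda_\ell(h-f_\ell)_+^2\},\qquad
W_\ell=\sum_{a\in R_\ell}\psi_\ell(g_a\cdot x_\ell).
\]
Then $W_0=0$ and $N(\mathcal A(G))\le W_L+L$. Since $f_\ell\ge f_{\ell-1}$, we have $\psi_\ell\le\psi_{\ell-1}$. The function $\psi_\ell(h)-\lambda_\ell h^2$ is a minimum of two concave functions. Writing $\psi_\ell'$ for the left derivative, we get
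\begin{equation}\label{eq:taylor}
\psi_\ell(h+e)\le\psi_\ell(h)+\psi_\ell'(h)e+\lambda_\ell e^2,\qquad|\psi_\ell'|\le2\sqrt{\lambda_\ell}.
\end{equation}

Fix $\ell$, and write $v=v_\ell$ and $h_a=g_a\cdot x_{\ell-1}$. A row that contributes to $W_\ell$ lies in one of the sets
\begin{align*}
E&=\{a\in R_{\ell-1}:h_a>f_\ell-\gamma\kappa\},\\
E'&=\{a\in R_\ell\setminus R_{\ell-1}:h_a>f_\ell-\gamma\kappa\},\\
F&=\{a\in R_\ell:h_a\le f_\ell-\gamma\kappa,\ h_a+g_a\cdot v>f_\ell\}.
\end{align*}
Let $y=\sum_{a\in E}\psi_\ell'(h_a)g_a$. By~\eqref{eq:taylor},
\begin{equation}\label{eq:step}
W_\ell\le W_{\ell-1}+|E'|+y\cdot v+\lambda_\ell|G_{E\cup F}\,v|^2 .
\end{equation}

By~\eqref{eq:conc}, w.h.p.\ $f_\ell-\gamma\kappa\ge(\sqrt\rho+\gamma)\kappa|x_{\ell-1}|$ and $|v|\le2/\sqrt L$. Lemma~\ref{lem:few} and~\eqref{eq:short} then give $|E|\le s_0n$ and $|F|\le s_1n$ w.h.p. The rows in $R_\ell\setminus R_{\ell-1}$ are independent of $x_{\ell-1}$, so Lemma~\ref{lem:few} with $d'=1$ gives $|E'|=o_P(n)$. By Lemma~\ref{lem:rip}, w.h.p.\ $|y|\le2\|G_E\|\sqrt{\lambda_\ell|E|}=O(n)$. As $y$ is $\mathcal F_{\ell-1}$-measurable, \eqref{eq:poinc} gives $y\cdot v=o_P(n)$.

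\paragraph{Step 3: the quadratic term.}
We claim that w.h.p.
\begin{equation}\label{eq:quad}
|G_{E\cup F}\,v|^2\le\big((1+\gamma)\Delta_\ell+\gamma/L\big)d .
\end{equation}
Take $r$ copies $G^1,\dots,G^r$ of $G$ that share the entries revealed by time $\ell-1$ and are otherwise independent. They have the same set $E$, and each has its own $F^i$ and $v^i$. By~\eqref{eq:poinc}, $v^i\cdot v^k=o_P(1)$ for $i\ne k$. So the matrix $V$ with columns $v^i$ has $\|V\|^2\le\Delta_\ell+o_P(1)$.

Form a matrix $H$ from the shared rows $R_{\ell-1}$ and from the rows $R_\ell\setminus R_{\ell-1}$ of each copy. It is standard Gaussian, with at most $rM$ rows. Let $R$ be the union in $H$ of $E,F^1,\dots,F^r$. W.h.p.\ $|R|\le(s_0+rs_1)n$. By Lemma~\ref{lem:rip} with $\zeta=1$ and by~\eqref{eq:rL},
\[
\frac1r\sum_{i=1}^r|G^i_{E\cup F^i}\,v^i|^2\le\frac1r\|H_RV\|_F^2
\le\frac1r\|H_R\|_{(r)}^2\|V\|^2\le(1+\gamma)\big(\Delta_\ell+o_P(1)\big)d .
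\]
So the probability that~\eqref{eq:quad} fails for all $r$ copies tends to $0$. The copies are independent and identically distributed given $\mathcal F_{\ell-1}$. By Jensen's inequality, this probability is at least the $r$-th power of the probability that~\eqref{eq:quad} fails for $G$. This proves the claim.

\paragraph{Step 4: conclusion.}
Insert~\eqref{eq:quad} in~\eqref{eq:step} and sum over $\ell$. This gives
\[
N(\mathcal A(G))/n\le(1+\gamma)\sum_{\ell=1}^L\varphi(q_\ell)\Delta_\ell+\gamma\varphi(1)+o_P(1).
\]
Since $\varphi$ is increasing, the sum is at most $\int_0^1\varphi+(1/L+\Lambda^2)\varphi(1)$. Taking $\gamma$ small and $L$ large finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:block}}\label{app:block}

Let $B=\max\{1,\lfloor m/(\kappa n)\rfloor\}$. Each block has $Q=B(K-1)$ rows. Since $\log\kappa=o(\kappa^2)$, we have $2\kappa^{-2}\log Q\to\rho$. Also $\lfloor m/B\rfloor/n\to\mu$. So part (a) follows from Lemma~\ref{lem:climb}.

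\paragraph{The batched attack.}
For part (b), we treat many blocks at once and move by orthogonal increments, as in~\cite{subag,mz}. Fix $\gamma>0$ and $L$. For $1\le\ell\le L$, put
\[
\Delta=\frac1{L+2},\qquad D_\ell=\big(1+\gamma-\sqrt{\rho\ell\Delta}\big)\kappa,\qquad
k_\ell=\lfloor\Delta d/D_\ell^2\rfloor .
\]
For small $\gamma$ and large $L$, comparison with the integral~\eqref{eq:alg} gives $\sum_\ell k_\ell\ge(\ALG(\rho)-\eta/2)n$ for large $d$.

Start from $x_0=\sqrt\Delta\,e_1$. Round $\ell$ uses $k_\ell$ new blocks. If fewer are left, it uses those and is the last round. Let $u=x_{\ell-1}/|x_{\ell-1}|$, $P=I_d-uu^\top$ and $\xi=Gu$. For each row $a$ of these blocks, put
\[
w_a=\min\Big\{1,\ \kappa^2\big(\xi_a-\max_{a'\ne a}\xi_{a'}\big)_+\Big\},
\]
where $a'$ ranges over the block of $a$. Put $w_a=0$ for all other rows, and set
\[
v_\ell=\frac{D_\ell}{d}\,PG^\top w,\qquad x_\ell=x_{\ell-1}+v_\ell .
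\]
The output is the projection of the last iterate $x$ onto $\Ball_2$. This is a gradient attack with at most $L$ rounds.

\paragraph{Its error.}
Only the top row of a block can have a nonzero weight, and it has $\xi_a=(\sqrt\rho+o_P(1))\kappa$. Given the second largest value $h$ in the block, the largest is a standard normal conditioned to exceed $h$. The normal hazard rate at $s$ is at most $s_++1$, and $h=O(\kappa)$ w.h.p. So the two values differ by at least $\kappa^{-2}$ w.h.p., and then the top row has weight $1$.

Given the earlier rounds and the values $\xi_a$ of this round, the vectors $Pg_a$ of this round are independent with law $\mathcal N(0,P)$. Hence $v_\ell$ is conditionally a centered Gaussian vector with covariance $D_\ell^2|w|^2d^{-2}P\preceq(\Delta/d)I_d$. So $|v_\ell|^2=\Delta+o_P(1)$ in a full round, and $|v_\ell|^2\le\Delta+o_P(1)$ in a partial one. As $v_\ell\perp x_{\ell-1}$, we get $|x_{\ell-1}|^2=\ell\Delta+o_P(1)$, and $|x|<1$ w.h.p.

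Let $a$ be the top row of a given block of round $\ell$. Its own term in $v_\ell$ adds $D_\ell w_a|Pg_a|^2/d=D_\ell(1+o_P(1))$ to its score. The rest of $v_\ell$ and each later increment are conditionally centered Gaussian vectors with covariance at most $I_d/d$, so they add $O_P(1)$. Therefore
\[
g_a\cdot x=\sqrt{\rho\ell\Delta}\,\kappa+D_\ell+o_P(\kappa)=(1+\gamma+o_P(1))\kappa .
\]
The blocks of a round are exchangeable. By Markov's inequality, all but $o_P(n)$ of the blocks used contain a fooled member. This proves the bound on the error.

\paragraph{Its Lipschitz constant.}
By Lemma~\ref{lem:rip}, there is a constant $C_1$ such that w.h.p.\ $G$ lies in the set $\mathcal G$ of matrices with $\|G_R\|\le C_1\sqrt d$ whenever $|R|\le\sum_\ell k_\ell$. Fix a round. For a matrix $H$, let $H_j$ be its rows in block $j$ of this round. Let $[H]$ be the maximum of $\|H_R\|$ over the sets $R$ with one row in each of these blocks. By definition and by duality,
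\[
\sum_j\|H_ju\|_\infty^2\le[H]^2|u|^2,\qquad
\Big|\sum_jH_j^\top w_j\Big|^2\le[H]^2\sum_j\|w_j\|_1^2 .
\]

Let $G,G'\in\mathcal G$ and $e=\|G-G'\|_F$. Then $[G],[G']\le C_1\sqrt d$ and $[G-G']\le e$. In each block, the weights satisfy $\|w_j\|_1\le1$ and
\[
\|w_j-w_j'\|_1\le4\kappa^2\|G_ju-G'_ju'\|_\infty ,
\]
because at most two entries differ and each entry is $2\kappa^2$-Lipschitz for the maximum norm. It follows that $|G^\top w|=O(d/\kappa)$ and
\[
|G^\top w-G'^\top w'|\le4C_1\kappa^2\sqrt d\,\big(C_1\sqrt d\,|u-u'|+e\big)+e\sqrt{k_\ell}.
\]
All iterates have norm at least $\sqrt\Delta$, so $|u-u'|$ and $\|P-P'\|$ are $O(|x_{\ell-1}-x_{\ell-1}'|)$. Hence
\[
|x_\ell-x_\ell'|=O(\kappa^3)\big(|x_{\ell-1}-x_{\ell-1}'|+e/\sqrt d\big).
\]
By induction, the output is $O(\kappa^{3L}/\sqrt d)$-Lipschitz on $\mathcal G$. This constant tends to $0$ if $\kappa=d^{o(1)}$. By Kirszbraun's theorem, the map extends to all matrices with the same constant. Composing the extension with the projection onto $\Ball_2$ gives a Lipschitz attack that agrees with ours on $\mathcal G$. \qed

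\end{document}
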